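# THE EXACT COST OF MANY IRRELEVANT REGRESSORS IN CROSS-VALIDATED KERNEL REGRESSION: BALANCED DUMMIES AND NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study leave-one-out cross-validated kernel regression with $d$ relevant continuous regressors, $q$ irrelevant independent balanced dummies, and normal errors of variance $\sigma^2$. Put $m=n^{d/(d+4)}$. Under regularity and nondegenerate-bias conditions, cross-validation matches the oracle that omits the dummies if and only if $q=o(m)$. When $q/m\to\infty$, its integrated squared error is asymptotic to $2\sigma^2(q/n)\log\log(q/m)$ times an explicit trimming factor. The results hold for $q\le n^\gamma$. Any $\gamma<1/2$ is allowed when $d\le3$, and any $\gamma<(d+2)/(d+4)$ is allowed for every $d$ if the continuous bandwidths are suitably capped.

## I. Introduction and Background

Hall, Li, and Racine (2007, henceforth HLR) proved that least squares cross-validation smooths irrelevant regressors out of a kernel regression. They concluded that regressors need not be tested before they are included. Their theorem holds the number of regressors fixed, yet the advice matters most to a user with a long list of candidates. How many irrelevant regressors can cross-validation remove, and what does each one cost when there are more than that?

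We answer both questions for the HLR estimator and criterion, with no penalty or sparsity constraint. We work in a benchmark model with normal errors and at most $n^\gamma$ irrelevant independent balanced dummies, where $\gamma$ is restricted by condition (7) below. The dummies are asymptotically free exactly when their number is $o(n^{d/(d+4)})$. Well beyond that threshold, each costs an iterated logarithm times $\sigma^2/n$, and we find the constant. The curse of dimensionality is then nearly linear rather than exponential, but a pretest improves the rate of convergence.

For a fixed number of regressors, Härdle and Marron (1985) established the asymptotic optimality of cross-validation. The smoothing out of irrelevant components has been studied by Hall, Racine, and Li (2004), Ouyang, Li, and Racine (2009), Selk (2022), and Moriyama (2026). Lafferty and Wasserman (2008), White, Stefanski, and Wu (2017), and Manage, Wang, and Wells (2026) select variables by adding thresholds, constraints, or penalties to bandwidth choice. Tibshirani and Rosset (2019) study the related optimism of a tuned risk estimate.

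The closest results we know are the oracle inequalities of Conn and Li (2019) and Feng and Simon (2019) for $K$-fold and split-sample validation. They bound the cost of tuning by roughly the number of parameters times $(\log n)/n$. Such upper bounds do not locate a threshold or show that cross-validation fails. To our knowledge, neither the threshold nor the exact loss has been determined before.

Section II states the results, and section III discusses their implications and limits. The proofs are in the appendix.

## II. Regression Models Having Many Irrelevant Regressors

Let $d\ge1$ be fixed and let $q=q_n\ge 0$. We observe $n$ i.i.d. draws from

$$Y_i=g(X_i)+u_i,\qquad X_i\in\mathbb R^d,\quad Z_i\text{ uniform on }\{-1,1\}^q,\quad u_i\sim N(0,\sigma^2),\tag{1}$$

where $\sigma>0$ and $X_i$, $Z_i$, and $u_i$ are independent. Thus $Z_i$ is irrelevant in the strong sense that HLR require.

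Write $K_h(x)=\prod_{k=1}^d h_k^{-1}K(x_k/h_k)$, $H=h_1\cdots h_d$, and $|h|=\max_k h_k$. Not knowing that $Z_i$ is irrelevant, the user computes

$$\hat g(x,z)=\frac{\sum_j Y_jK_h(x-X_j)\prod_s\lambda_s^{I(z_s\ne Z_{js})}}{\sum_j K_h(x-X_j)\prod_s\lambda_s^{I(z_s\ne Z_{js})}},\tag{2}$$

with $0/0=0$. Setting $\lambda_s=1$ removes the $s$th dummy. Let $\hat g_{-i}$ omit observation $i$, let $w$ be a trimming function, and let $P$ be the law of $(X_i,Z_i)$. The criterion and the loss are

$$CV(h,\lambda)=\frac1n\sum_i\{Y_i-\hat g_{-i}(X_i,Z_i)\}^2w(X_i),\qquad ISE(h,\lambda)=\int(\hat g-g)^2w\,dP.\tag{3}$$

Put $\kappa=(\int K^2)^d$, $\bar w_k=\int w^k\,dx$, and $\varpi=\bar w_2/\bar w_1$. We assume that

$$\begin{aligned}&g\text{ is Lipschitz; }w:\mathbb R^d\to[0,1]\text{ is continuous, has compact support }\mathcal S\ne\emptyset,\text{ and }\varpi>1/2;\\&X_i\text{ has a bounded density }f\text{ that is continuous and positive on a neighborhood of }\mathcal S;\\&K\text{ is a symmetric Lipschitz density supported on }[-1,1]\text{, with }K(0)>0.\end{aligned}\tag{4}$$

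The factor $\varpi$ is close to 1 when $w$ is close to an indicator function.

Define $f_h(x)=EK_h(x-X_1)$ and the bias $b_h(x)=E[K_h(x-X_1)\{g(X_1)-g(x)\}]/f_h(x)$. We require that

$$B:=n\int b_h^2\,wf\,dx\asymp n|h|^4\quad\text{uniformly in }h\in(0,1]^d.\tag{5}$$

This is a quantitative counterpart of HLR's conditions (8) and (11). It holds, for example, if $f$ is constant and $g(x)=\sum_kx_k^2$ on $\mathcal S+[-1,1]^d$.

Let $(\hat h,\hat\lambda)$ be any minimizer of $CV$ subject to

$$nh_k\in\{1,\dots,n\},\qquad n^{-a'}\le H\le n^{-a},\qquad \lambda\in[e^{-n},1]^q,\tag{6}$$

and let $\widehat{ISE}=ISE(\hat h,\hat\lambda)$. The $\lambda_s$ vary continuously and separately, and the cutoff $e^{-n}$ keeps the discrete kernel positive. We assume that

$$q\le n^\gamma,\qquad 0\le a<\frac d{d+4}<\gamma<a'<1,\qquad 2\gamma<1+a.\tag{7}$$

For $d\le3$ one may take $a=0$, so that the only cap on the bandwidths is $h_k\le1$, and $\gamma$ may be arbitrarily close to $1/2$. For any $d$, a larger $a$ allows $\gamma$ arbitrarily close to $(d+2)/(d+4)$.

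Put $\rho_s=(1-\lambda_s)/(1+\lambda_s)$. The usual approximation to $n\,ISE$ is

$$\mathcal R=B+\sigma^2\bar w_1D,\qquad D=\frac{\kappa Q}{H},\qquad Q=\prod_{s=1}^q(1+\rho_s^2).\tag{8}$$

Here $Q\ge1$ is HLR's variance inflation factor $\tilde R$, and $\log Q\asymp\sum_s(1-\lambda_s)^2$. The minimum $\mathcal R^*$ of $\mathcal R$ over the set (6) is attained with every $\lambda_s=1$. So $\mathcal R^*/n$ is the oracle loss, and

$$\mathcal R^*\asymp m:=n^{d/(d+4)}.$$

**Theorem 2.1** *Assume conditions (1) and (4)–(7).*

*(i) If $q/m\to0$, then $n\widehat{ISE}/\mathcal R^*\to1$ and $\sum_s(1-\hat\lambda_s)^2\to0$ in probability.*

*(ii) If $q/m$ has a finite positive limit, there are constants $c,C>0$ such that, with probability tending to 1,*

$$1+c\le n\widehat{ISE}/\mathcal R^*\le C\qquad\text{and}\qquad c\le\sum_s(1-\hat\lambda_s)^2\le C.$$

**Theorem 2.2** *Assume the same conditions, let $q/m\to\infty$, and put $\ell=\log\log(q/m)$. Then*

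$$\widehat{ISE}=\{2\varpi\sigma^2+o_p(1)\}\frac{q\ell}{n},\tag{9}$$

$$CV(\hat h,\hat\lambda)=\frac1n\sum_iu_i^2w(X_i)-\{2\varpi\sigma^2+o_p(1)\}\frac{q\ell}{n},\tag{10}$$

*and $\sum_s(1-\hat\lambda_s)^2=\{\log(q/m)\}^{1+o_p(1)}$.*

Passing to subsequences shows that, under these conditions, $n\widehat{ISE}/\mathcal R^*\to1$ in probability if and only if $q=o(m)$.

An informal calculation explains the iterated logarithm. Take $\sigma=1$. Apart from a term free of $(h,\lambda)$, $nCV$ is close to $\mathcal R-2G$, where $G$ is a quadratic form in the errors that is negligible for fixed $q$. As a function of $\rho$, $G$ resembles a Gaussian process with covariance $2\kappa\bar w_2H^{-1}\prod_s(1+\rho_s\rho_s')$, of the kind found in spin glass models.

On the sphere $|\rho|^2=r$ this process takes about $r^{q/2}$ nearly independent values. Its maximum there is therefore about $(2\bar w_2Dq\log r)^{1/2}$. Since the variance is inflated by about $e^r$, only $r=O(\log(q/m))$ is affordable. Cross-validation then effectively minimizes $\bar w_1D-2(2\bar w_2Dq\ell)^{1/2}$, which gives equations (9) and (10).

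## III. Implications for Pretesting

Theorem 2.1(i) supports HLR's advice for a polynomially growing number of dummies. Beyond the threshold, that advice fails. Suppose each dummy is first tested at level $\alpha_n/q$ with $\alpha_n\to0$, for instance by a permutation test. In model (1) all the dummies are then deleted with probability tending to 1, and theorem 2.1(i) with $q=0$ gives the oracle loss. With $d=1$ and $q\approx n^{2/5}$, the loss is of order $n^{-4/5}$ after the pretest and $n^{-3/5}\log\log n$ without it.

The usual diagnostics hide this failure. All but $(\log n)^{1+o_p(1)}$ of the $\hat\lambda_s$ exceed 0.99, so nearly every dummy appears to have been removed. By equation (10), the criterion also reports an improvement as large as the actual deterioration.

The theorems have limits. They do not cover nonnormal errors, values of $q$ outside condition (7), or irrelevant regressors that are unbalanced, dependent, or continuous. We do not claim that the constant in equation (9) is the same in those cases. The results concern global minimizers of $CV$. Finally, $\ell$ grows so slowly that equation (9) should not be read as a finite-sample approximation.

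## APPENDIX

### PROOF OF THEOREMS 2.1 AND 2.2

Standard inequalities that we use by name can be found in Boucheron, Lugosi, and Massart (2013).

**Step (i): Preparations.** Rescale so that $\sigma=1$. The letters $c,C$ denote positive constants, $n$ is large, and "whp" means with probability $1-O(n^{-10})$. The vector $h$ always satisfies condition (6). We have $\mathcal R\ge cm$, and on $\mathcal S$ we have $c\le f_h\le C$ and $|b_h|\le C|h|$.

In steps (i)–(vi) we assume $q\ge m/\log n$. This loses nothing, because we may append independent dummies and give them $\lambda_s=1$. A $q$ enlarged in this way is still $o(m)$.

Put $\theta_s=-\frac12\log\lambda_s$, so that $\rho_s=\tanh\theta_s$. We allow any $\theta\in\mathbb R^q$. Up to a factor that cancels in equation (2), the discrete kernel is

$$\mathcal L(z,z')=\prod_s(1+\rho_sz_sz_s')=\prod_s\frac{\exp(\theta_sz_sz_s')}{\cosh\theta_s}.$$

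A prime on $\mathcal L$, $Q$, $D$, and similar quantities means evaluation at $(h,\theta')$. Averaging over either argument gives

$$E\mathcal L=1,\qquad E\mathcal L\mathcal L'=Q(\rho,\rho'):=\prod_s(1+\rho_s\rho_s'),\qquad E\mathcal L^k\le Q^{k(k-1)/2}\quad(k\ge2).\tag{A1}$$

The last bound follows from Bonami's (1970) inequality $\|1+\rho\xi\|_k^2\le1+(k-1)\rho^2$ for a random sign $\xi$.

Write $v=(x,z)$, $V_i=(X_i,Z_i)$, $w_i=w(X_i)$, and $A(v,v')=n^{-1}K_h(x-x')\mathcal L(z,z')$. Define

$$A_{ij}=A(V_i,V_j)I(i\ne j),\quad S_i=\sum_jA_{ij},\quad W_{ij}=A_{ij}/S_i,\quad M_{ij}=w_iW_{ij},\quad G=u^{\mathsf T}Mu.$$

With $e_i=\hat g_{-i}(V_i)-g(X_i)$, cross-validation maximizes

$$F=\sum_iw_iu_i^2-nCV=2\sum_iw_iu_ie_i-\sum_iw_ie_i^2.\tag{A2}$$

A *row* is an index $i$ with $X_i\in\mathcal S$, and sums over $i$ run over rows unless stated otherwise. Let $\mu$ be the restriction of $P$ to $\{x\in\mathcal S\}$.

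Fix $0<\eta<d/(d+4)$ with $2\gamma+7\eta\le1+a$ and $6\eta\le1-a'$. Put

$$\delta=n^{-\eta/20},\qquad\Theta_k=\{(h,\theta):\max_s|\theta_s|\le kn,\ \mathcal R\le n^{\gamma+k\eta}\},\quad k=1,2,3.$$

If $D\le Cn^{\gamma+3\eta}$, then $D^2H/n\le Cn^{-\eta}$. On $\Theta_3$ we also have $|h|\le\delta^2$ and $\log Q\le C\log n$.

Because $nH\ge n^{1-a'}$, whp no denominator of $\hat g$ or $\hat g_{-i}$ vanishes for $x\in\mathcal S$. Also whp,

$$\max_ju_j^2\le C\log n,\qquad\max_{j\ne k}|Z_j\cdot Z_k|/q\le\delta.\tag{A3}$$

In that case all estimation errors on $\mathcal S$ are $O(\sqrt{\log n})$.

The *grid* consists of all $(h,\theta)$ with $\theta\in n^{-10}\mathbb Z^q\cap[-3n,3n]^q$. It has at most $\exp(Cq\log n)$ points. Rounding $\theta$ toward zero onto the grid preserves each $\Theta_k$ and multiplies every weight by $1+O(n^{-9})$. We use this to extend bounds on $F$, $Mu$, and the derivatives of $G$ from the grid to all $\theta$.

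We need two tools. First, let $\xi_i\in[0,\beta]$ be adapted to a filtration, with conditional means $p_i$. Convexity gives

$$E\exp\Big\{\tau\sum\xi_i/\beta-(e^\tau-1)\sum p_i/\beta\Big\}\le1\quad\text{for all real }\tau.\tag{A4}$$

Hence, for $0<\tau\le1$, with probability at least $1-2e^{-t}$,

$$\Big|\sum\xi_i-\sum p_i\Big|\le\tau\sum p_i+\beta t/\tau.\tag{A5}$$

We apply this with the sample revealed in forward or reverse order. Taking $t=Cq\log n$ covers all pairs of grid points.

The second tool is a PAC-Bayesian bound (see Catoni, 2007). Let $c\le\varepsilon^2\le\log n$ and $\tilde\theta=\theta+\varepsilon\zeta/\sqrt q$, where $\zeta\sim N(0,I_q)$. Let $\tilde E$ average over $\zeta$. If $Ee^{\Xi(h,\theta)}\le1$ for every $(h,\theta)$, then whp, throughout $\Theta_2$,

$$\tilde E\,\Xi(h,\tilde\theta)\le\frac q2\log(1+C\varepsilon^{-2}\log Q)+C\log^2n.\tag{A6}$$

To prove this, round $\theta$ toward zero to an integer vector $\theta^0$. This vector has $O(\log n)$ nonzero entries, and $|\theta-\theta^0|^2\le C\log Q$. Round $|\theta-\theta^0|^2/\varepsilon^2$ up to a multiple $\varrho$ of $1/n$. The relative entropy of the law of $\tilde\theta$ with respect to $\pi=N(\theta^0,(1+\varrho)\varepsilon^2I_q/q)$ is at most $(q/2)\log(1+\varrho)$.

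There are at most $\exp(C\log^2n)$ triples $(h,\theta^0,\varrho)$. By Markov's inequality, whp $\log\int e^\Xi d\pi\le C\log^2n$ for all of them. The variational formula for relative entropy now gives (A6).

Finally, $\phi(y)=\log(1+\tanh^2y)$ satisfies $\phi''\le2$ and $\phi'^2\le4\phi$. A Taylor expansion of $\log Q=\sum_s\phi(\theta_s)$ shows that, for $(h,\theta)\in\Theta_2$ and each $0\le\varepsilon'\le\varepsilon$,

$$Q\text{ at }\theta+\varepsilon'\zeta/\sqrt q\ \text{ is at most }e^{2\varepsilon^2}Q,\ \text{ except with }\zeta\text{-probability }\exp(-n^c).\tag{A7}$$

The quantities we average over $\zeta$ are polynomially bounded on the event (A3), so these exceptions are negligible. The same holds for the event that some coordinate moves by more than $n/2$.

**Step (ii): The integrated squared error.** For an index set $I$ and $x\in\mathcal S$, define

$$R^I(v)=\sum_{j\in I}\big\{A(v,V_j)\varphi_j-E[A(v,V_j)\varphi_j]\big\}.$$

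Write $R_0^I$, $R_u^I$, and $R_g^I$ for the choices $\varphi_j=1$, $u_j$, and $\{g(X_j)-g(x)\}/|h|$. Let the vector $\mathbf R^I$ contain these three statistics and their $3q$ scaled derivatives $q^{-1/2}\partial R^I/\partial\rho_s$. We omit $I$ when it is the whole sample.

We claim that whp, for all intervals $I$, all $h$, and all $\rho\in[-1,1]^q$ with $D\le Cn^{\gamma+3\eta}$,

$$n\int|\mathbf R^I|^2d\mu\le CD|I|/n+\delta\mathcal R,\qquad n\int|\mathbf R^I|^3d\mu\le\delta^6D.\tag{A8}$$

We also claim that, uniformly over pairs in $\Theta_3$ with a common $h$ and all $\rho_s\rho_s'\ge0$,

$$n\int R_uR_u'\,w^kf_h^{-2}d\mu=\kappa\bar w_kQ(\rho,\rho')/H+o(\mathcal R+\mathcal R'),\qquad k=1,2.\tag{A9}$$

*Reduction to subsets.* Each $R^I$ is a multilinear polynomial in $(\rho_sz_s)_{s\le q}$. Let $R_J$ be its value when $\rho$ is the indicator of a set $J$. Let $J$ be random, containing each $s$ independently with probability $\rho_s\rho_s'$. Then

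$$E_z[R^I(R^I)']=E_JE_zR_J^2,\qquad\text{and, when }\rho'=\rho,\qquad E_z|R^I|^3\le E_JE_z|R_J|^3.$$

The identity follows from Parseval's formula and is familiar from the analysis of Boolean functions (O'Donnell, 2014). The inequality follows one coordinate at a time from the convexity of $\tau\mapsto|\alpha+\beta\sqrt\tau|^3+|\alpha-\beta\sqrt\tau|^3$, a device going back to Eaton (1970).

Sets with $|J|>\log^2n$ contribute less than any power of $1/n$, because $|R_J|\le n^22^{|J|}$ and $E_J16^{|J|}\le Q(\rho,\rho')^{15}\le n^C$. Only $\exp(C\log^3n)$ sets remain.

*Bounds for one subset.* Put $D_J=2^{|J|}/H$, and let $L_n$ denote a generic power of $\log n$. Truncate the $u_j$ at $\pm\log n$, which whp changes nothing. Bernstein's inequality and a net in $x$ give, whp and simultaneously in $(h,I,J)$,

$$\sup_v|R_J|\le L_n\{(D_J/n)^{1/2}+D_J/n\}.$$

Next let $\|R\|^2=n\int R^2\omega\,d\mu$, where $\omega$ is $1$, $wf_h^{-2}$, or $w^2f_h^{-2}$. We use Talagrand's (1996) inequality in the following form. Let $T$ be the norm of a sum of independent centered Hilbert-space elements $\xi_j$ with $\|\xi_j\|\le\beta$, and let $\nu=\sup_{\|\psi\|\le1}\sum_jE\langle\psi,\xi_j\rangle^2$. Then

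$$\Pr\big[|T-ET|>C\{(\nu+\beta ET)t\}^{1/2}+C\beta t\big]\le Ce^{-t}.$$

For $R_J$ we have $\beta\le L_n(D_J/n)^{1/2}$ and $E\|R_J\|^2\le CD_J|I|/n$. Also $\nu\le C$ by Cauchy–Schwarz, because $nA$ integrates to at most $C$ in either argument. Taking $t=C\log^3n$, and integrating the tail to bound the variance of $T$, we obtain whp

$$\big|\|R_J\|^2-E\|R_J\|^2\big|\le L_n(D_J^{1/2}+n^{-1/4}D_J).$$

*Averaging over subsets.* Since $E_JD_J=Q(\rho,\rho')/H$, the first bound in (A8) follows for the three statistics. So does (A9), because for $R_u$ we have $E\|R_J\|^2\sim\kappa\bar w_kD_J$ as $|h|\to0$.

For third moments, $n\int|R_J|^3d\mu\le L_nD_J\{(D_J/n)^{1/2}+D_J/n\}$ and $E_JD_J^2/n\le Q^3/(nH^2)\le Cn^{-\eta}D$. By Cauchy–Schwarz the average over $J$ is at most $L_nn^{-\eta/2}D$.

Lastly, $\partial R^I/\partial\rho_s$ is the difference between the values of $R^I$ at $\rho_s=1$ and $\rho_s=0$, where $D$ is at most doubled. Jensen's inequality over $s$ completes the proof of (A8).

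*Linearization.* Write $\hat g-g=\bar u+\bar b$, where $\bar u$ and $\bar b$ are the weighted means of the $u_j$ and the $g(X_j)-g(x)$. Then $\bar u=R_u/(f_h+R_0)$ and $\bar b-b_h=(|h|R_g-b_hR_0)/(f_h+R_0)$. Since also $|\bar b|\le C|h|$,

$$\begin{aligned}|\bar b-b_h|&\le C|h|\min(1,|\mathbf R|),\\|\bar u-R_u/f_h|&\le C(|\mathbf R|+n^{-1})|\mathbf R|\quad\text{if }|\mathbf R|\le c.\end{aligned}\tag{A10}$$

The same bounds hold for $e_i=\bar u_i+\bar b_i$, with $\mathbf R$ replaced by $\mathbf R_i=\mathbf R_i^-+\mathbf R_i^+$. Here $\mathbf R_i^-=\mathbf R^{\{j<i\}}(V_i)$ and $\mathbf R_i^+=\mathbf R^{\{j>i\}}(V_i)$.

On $\Theta_3$, the square of $\hat g-g-b_h-R_u/f_h$ is at most $C\delta^2|\mathbf R|^2$ where $|\mathbf R|\le\delta$. Elsewhere it is at most $C\delta^{-3}|\mathbf R|^3\log n$. The cross term $n\int b_hR_uwf_h^{-1}d\mu$ does not depend on $\theta$, and by Bernstein's inequality it is whp $O(\sqrt{B\log n}+\log^2n)$. So (A8) and (A9) give, whp and uniformly on $\Theta_3$,

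$$n\,ISE\sim n\int(b_h+R_u/f_h)^2w\,d\mu\sim\mathcal R.\tag{A11}$$

**Step (iii): Few rows are badly behaved.** A data-dependent $\theta$ can make two observations look like near duplicates, so we cannot linearize every row. We bound the number of exceptions.

By (A5) and (A8), whp at all grid points with $D\le Cn^{\gamma+3\eta}$, and for $y\in\{\delta,1\}$,

$$\sum_i(1+|u_i|)\min(|\mathbf R_i^\pm|,y)^2\le C(D+\delta\mathcal R+y^2q\log^2n).\tag{A12}$$

Here we have truncated $|u_i|$ at $\log n$ and used its independence of $V_i$ and the other observations.

Call a row *irregular* if $|\mathbf R_i^-|$, $|\mathbf R_i^+|$, or $\max_jA_{ij}$ exceeds $\delta$. The number $N$ of irregular rows is at most $N^-+N^+$. Here $N^-$ counts rows with $|\mathbf R_i^-|>\delta$ or $\max_{j<i}A_{ij}>\delta$, and $N^+$ is its mirror image. Let $p_i^\pm$ be the conditional probabilities of these events in the corresponding filtrations. Markov's inequality for third moments, with (A1) and (A8), gives $\sum_{i=1}^np_i^\pm\le C\delta^3D$ on $\Theta_3$. Thus whp, at all grid points in $\Theta_3$,

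$$N\le D+Cq\log n,\qquad\sum_{i\text{ regular}}(1+|u_i|)|\mathbf R_i|^2\le C(\mathcal R+q).\tag{A13}$$

A regular row has $\max_jW_{ij}\le C\delta$ and $|\bar u_i|\le C\delta$. Call a row *wild* if $\max_jW_{ij}>\delta^{1/2}$ or $|\bar u_i|>\delta^{1/8}$. Choose $\varepsilon$ so that $e^{\varepsilon^2}=\delta^{-1/8}$. We show that a row that is wild at $\theta$ is irregular at $\tilde\theta$ with $\zeta$-probability at least $1/2$.

The weights at $\tilde\theta$ are $W_{ij}\omega_j/\sum_kW_{ik}\omega_k$, where

$$\omega_j=\exp\Big(\varepsilon q^{-1/2}\sum_s\zeta_sZ_{is}Z_{js}-\varepsilon^2/2\Big).$$

The $\omega_j$ have mean 1 and covariances $\exp(\varepsilon^2Z_j\cdot Z_k/q)-1$. The denominator is at most 4 with probability at least $3/4$. There are two cases.

- Suppose some $W_{ij}>\delta^{1/2}$. Then $W_{ij}\omega_j>\delta^{5/8}$ with probability $1-o(1)$.
- Otherwise $|\bar u_i|>\delta^{1/8}$. By (A3), $\sum_jW_{ij}\omega_ju_j$ has mean $\bar u_i$ and variance $O(\delta^{3/8}\log n)$. Its absolute value therefore exceeds $\delta^{1/8}/2$ with probability $1-o(1)$.

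This proves the assertion, so the number $N_0$ of wild rows at $\theta$ is at most $2\tilde EN(\tilde\theta)$. By (A4), we may apply (A6) to $\Xi=N^\pm\log(1/\delta)-\delta^{-1}\sum_ip_i^\pm$. Using (A7) and $\varepsilon^2\asymp\log n$, we find that whp, throughout $\Theta_2$,

$$N_0\log n\le C\delta D+Cq\frac{\log Q}{\log n}+C\log^2n.\tag{A14}$$

**Step (iv): Expansion of the criterion.** Let $\mathcal E$ denote any term that is uniformly $o(\mathcal R+q)+O(q\log Q/\log n)$. We show that whp on $\Theta_2$,

$$F=2G-\mathcal R+\mathcal E,\tag{A15}$$

$$Mu\cdot M'u=\kappa\bar w_2Q(\rho,\rho')/H+\mathcal E+\mathcal E'\qquad\text{if all }\rho_s\rho_s'\ge0.\tag{A16}$$

It suffices to treat grid points. Let $T^I$ be one of

$$w^{1/2}(b_h+R_u^I/f_h),\qquad wR_u^I/f_h,\qquad w\{R_u^I-(R_u^I)'\}/f_h,$$

extended by zero off $\mathcal S$. In the third case, read $\mathcal R$ below as $\mathcal R+\mathcal R'$. Let $T_i$ be the value at $V_i$ when $I$ omits only $i$. Put $\psi(y)=\min(|y|,\delta^{1/2})$. We first prove that

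$$\sum_i\psi(T_i)^2=n\int T^2d\mu+o(\mathcal R+q).\tag{A17}$$

Cut the sample into $k=\lceil\log n\rceil$ intervals $I$ of nearly equal length. For $i\in I$ put $T_i^\circ=T^{I^c}(V_i)$. Then $T_i-T_i^\circ$ is the sum of one term from the earlier indices in $I$ and one from the later indices. Applying (A5) and (A8) to $\psi^2$ of each term gives

$$\sum_i\{\psi(T_i)-\psi(T_i^\circ)\}^2\le C(\mathcal R/k+\delta\mathcal R+\delta q\log n).$$

Given the observations outside $I$, the $T_i^\circ$ with $i\in I$ are i.i.d. So (A5) with $\tau=1/k$ yields

$$\sum_{i\in I}\psi(T_i^\circ)^2=\{1+O(1/k)\}|I|\int\psi(T^{I^c})^2d\mu+O(k\delta q\log n).$$

Finally, $n\int\{\psi(T^{I^c})-|T|\}^2d\mu=o(\mathcal R)$ by the two bounds in (A8) and $|b_h|\le C\delta^2$. Summing over the intervals proves (A17).

Now compare $\psi(T_i)$ with the absolute value of the corresponding exact quantity, which is $w_i^{1/2}e_i$, $(Mu)_i$, or $(Mu-M'u)_i$. In the third case we classify each row by its worse status at $\theta$ and $\theta'$.

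- On regular rows the two differ by $O(\delta|\mathbf R_i|)$, by (A10), with $|\mathbf R_i|+|\mathbf R_i'|$ in the third case.
- On irregular rows that are not wild, both squares are $O(\delta^{1/4})$.
- On wild rows, both squares are $O(\log n)$.

By (A13), (A14), and Cauchy–Schwarz, the two sums of squares differ by $\mathcal E$, or by $\mathcal E+\mathcal E'$ in the third case. Equation (A11) now gives $\sum_iw_ie_i^2=\mathcal R+\mathcal E$. Equation (A9) and polarization give (A16).

It remains to bound $\sum_iw_iu_ie_i-G=\sum_iw_iu_i\bar b_i$. The $\bar b_i$ depend only on the regressors. By (A10) and (A12), $\sum_i\{\bar b_i-b_h(X_i)\}^2\le C\delta^4(\mathcal R+q\log^2n)$. A normal tail bound over the grid then shows that $\sum_iw_iu_i\{\bar b_i-b_h(X_i)\}=o(\mathcal R+q)$. Also $\sum_iw_iu_ib_h(X_i)=o(\mathcal R)$ whp, by Bernstein's inequality. This proves (A15).

**Step (v): A sharp upper bound on $F$.** The next inequality holds for every configuration of the regressors. At $t=1/2$ it gives $Ee^{F/4}\le1$. The same constant 4 appears in the exponential weights of Leung and Barron (2006).

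**Lemma A.1** *Let $M=\Delta A$, where $\Delta$ is diagonal, $A$ is symmetric with zero diagonal, and both have nonnegative entries. Suppose the row sums of $M$ are at most 1. If $u\sim N(0,I_n)$ and $y=Mu+y_0$ for a fixed vector $y_0$, then*

$$E\exp(t\,u\cdot y-t^2|y|^2)\le1\qquad\text{for }0\le t\le1.$$

*Proof.* After we include the normal density, the exponent is $-\frac12|u-ty|^2-\frac12t^2|y|^2$. This is a nonpositive quadratic in $u$ with Hessian $-\Omega$, where $\Omega=I-t(M+M^{\mathsf T})+2t^2M^{\mathsf T}M$. The expectation is therefore at most $(\det\Omega)^{-1/2}$.

Put $z=t(1+\sqrt{-1})$. Then $\Omega$ is the average of the Hermitian matrix $(I-zM)^*(I-zM)$ and its complex conjugate. Concavity of $\log\det$ gives $\det\Omega\ge|\det(I-zM)|^2$.

The eigenvalues $\mu_k$ of $M$ are those of $\Delta^{1/2}A\Delta^{1/2}$, so they are real. They lie in $[-1,1]$ by the bound on row sums. With $x_k=2t\mu_k$, we get $\det\Omega\ge\prod_k(1-x_k+x_k^2/2)$.

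The function $\log(1-x+x^2/2)+x-x^3/6$ vanishes at 0 and has derivative $x^3(2-x)/\{4(1-x+x^2/2)\}$. It is therefore nonnegative for $x\le2$. Hence

$$\log\det\Omega\ge-2t\operatorname{tr}M+\tfrac43t^3\operatorname{tr}M^3\ge0.\qquad\blacksquare$$

Fix $t,\varepsilon\in(0,1]$. We show that whp, throughout $\Theta_1$,

$$F\le-\mathcal R+2t\bar w_2D+\frac qt\log\Big(1+\frac{C\log Q}{\varepsilon^2}\Big)+C\varepsilon^2(\mathcal R+q)+Cq\frac{\log Q}{\log n},\tag{A18}$$

where $C$ does not depend on $t$ or $\varepsilon$.

Let the $\chi_s$ be independent signs with means $\rho_s$, independent of $\zeta$. Put $\theta(\tau)=\theta+\tau\chi+\sqrt\tau\zeta$ for $0\le\tau\le\varepsilon^2/q$. This is Eldan's (2013) stochastic localization, applied to a product measure. The density of $\theta_s(\tau)$ at $y$ is the $N(\theta_s,\tau)$ density multiplied by $e^{-\tau/2}\cosh y/\cosh\theta_s$. Averaging over $(\chi,\zeta)$ and using the heat equation gives

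$$\frac d{d\tau}EG(\theta(\tau))=E(\mathcal AG)(\theta(\tau)),\qquad\mathcal A=\sum_s\big(\tfrac12\partial_s^2+\tanh\theta_s\,\partial_s\big),$$

where $\partial_s=\partial/\partial\theta_s$. Put $\bar\xi_{is}=\sum_jW_{ij}Z_{is}Z_{js}$. Direct differentiation yields

$$\partial_s\bar u_i=\sum_jW_{ij}(u_j-\bar u_i)Z_{is}Z_{js},\qquad\partial_s^2\bar u_i=-2\bar\xi_{is}\partial_s\bar u_i,\qquad\partial_s\log S_i=\bar\xi_{is}-\rho_s.$$

Since $G=\sum_iw_iu_i\bar u_i$, it follows that $|\mathcal AG|\le q\sum_i|u_i|\alpha_i\beta_i$. Here $\alpha_i$ and $\beta_i$ are the root mean squares over $s$ of $\partial_s\log S_i$ and $\partial_s\bar u_i$.

On regular rows $\alpha_i,\beta_i\le C|\mathbf R_i|$, because $\mathbf R_i$ contains the scaled derivatives. On every row $\alpha_i\le2$, and (A3) gives

$$\beta_i^2=\sum_{j,k}W_{ij}W_{ik}(u_j-\bar u_i)(u_k-\bar u_i)\frac{Z_j\cdot Z_k}q\le C(\max_jW_{ij}+\delta)\log n.$$

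Summing over the three types of row with (A13) and (A14), we obtain $|\mathcal AG|\le Cq(\mathcal R+q)$ on $\Theta_2$.

The shift $\tau\chi$ changes $\log Q$ by $o(1)$. So (A7) implies

$$|EG(\theta(\varepsilon^2/q))-G(\theta)|\le C\varepsilon^2(\mathcal R+q).$$

By lemma A.1, applied conditionally on the regressors, (A6) holds for $\Xi=tG-t^2|Mu|^2$. Use it with center $\theta+\varepsilon^2\chi/q$, and bound $|Mu|^2$ by (A16) and (A7). Averaging over $\chi$ and substituting in (A15) proves (A18).

**Step (vi): The minimizer lies in $\Theta_1$.** Put $\Lambda=n^{\gamma+\eta/2}$. We show that whp every grid point with $\mathcal R\ge n^{\gamma+\eta}/2$ satisfies

$$\sum_iw_ie_i^2\ge c\Lambda/\log n.\tag{A19}$$

Suppose first that $D\le\Lambda$, so that $B\sim\mathcal R$. By (A10), $|b_h(X_i)|\le|e_i|+C\min(1,|\mathbf R_i|)$. By (A12), $\sum_i\min(1,|\mathbf R_i|)^2=o(B)$. Whp $\sum_iw_ib_h(X_i)^2\ge B/2$, so (A19) holds.

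Now suppose that $D>\Lambda$. Shrink $\theta$ along its ray to a point $\theta'$ with $D'=\max(\Lambda,\kappa/H)$. Our choice of $\eta$ ensures that $Q'\le Cn$ and $nH/Q'^2\ge cn^{6\eta}$.

By (A1) with $k=2+\eta$, values of $\mathcal L'$ outside $[1/2,\,4^{1/\eta}Q'^{(3+\eta)/2}]$ contribute at most $Q'/2$ to $E\mathcal L'^2=Q'$. A dyadic decomposition gives a level $y$ in this interval such that $p=\Pr(\mathcal L'\ge y)$ satisfies

$$y^2p\ge cQ'/\log n.$$

Put $k=nHp$. The upper bound on $y$ gives $k\ge n^\eta$. Since $yp\le1$, we also have $p\le C(\log n)/Q'$, so $k=o(n)$.

Call $v$ and $v'$ *neighbors* if $K_h(x-x')>0$ and $\mathcal L'(z,z')\ge y$. Call them *close* if in addition $K_h(x-x')\ge c/H$, for a small $c$. A random point is a neighbor of any given $v$ with probability at most $Ck/n$. It is close to $v$ with probability at least $ck/n$ when $x\in\mathcal S$. Let $\mathcal S_0=\{w\ge\frac12\max w\}$. Each of the following statements fails with probability at most $e^{-cn}$, so both hold whp over the grid.

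(a) For some $c_1>0$, at least $c_1n$ rows have $X_i\in\mathcal S_0$, at least $c_1k$ close neighbors, and $S_i'\le1/c_1$.

(b) For fixed small $c_2>0$, no set of $k_0=\lfloor c_2n/k\rfloor$ observations has more than $Cc_2n$ neighbors in the sample.

For (a), let $\deg(v)$ count the close neighbors of $v$ in the first half of the sample. The integral $\int_{x\in\mathcal S_0}\min\{1,\deg(v)/k\}d\mu$ has mean at least $c$. It changes by $O(1/n)$ when one observation changes. The bounded differences inequality, followed by Hoeffding's inequality for the second half, produces $cn$ rows with the first two properties. For a large constant $C_1$, the event $\sum_{j<i}A_{ij}'>C_1$ has conditional probability $O(1/C_1)$, and so does its mirror image. By (A5), these events remove only $O(n/C_1)$ rows.

For (b), apply Chernoff's bound to the observations outside the set. Then take a union over the at most $n^{k_0}=e^{o(n)}$ sets.

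Each row in (a) puts weight at least $cyp$ on its neighbors at $\theta'$. The same is true at $\theta$. Indeed, the neighbors form an upper level set of $\sum_s\theta_sZ_{is}Z_{js}$ within the window, and the weight of such a set is nondecreasing along the ray.

Let $W_0$ be the submatrix of $W$ formed by these rows. Put

$$t_j=\max\Big(1,\sum_i(W_0)_{ij}\Big),\qquad U=\sum_{i,j}(W_0)_{ij}^2/t_j.$$

Half of these rows have $\sum_jW_{ij}^2/t_j\le CU/n$. By Cauchy–Schwarz, the sum of $t_j$ over the neighbors of any such row is at least $cn(yp)^2/U$. Also $\sum_jt_j\le2n$.

Draw $k_0$ indices independently with probabilities proportional to $t_j$. If $U\le k_0(yp)^2$, each such row has a neighbor among those drawn with probability at least a constant that is free of $c_2$. For small $c_2$ this contradicts (b). Hence

$$U>k_0(yp)^2\ge cy^2p/H\ge c\Lambda/\log n.$$

The matrix $W_1=W_0\operatorname{diag}(t_j^{-1/2})$ has operator norm at most 1, by Jensen's inequality. So $\log\det(I+W_0W_0^{\mathsf T})\ge\log\det(I+W_1W_1^{\mathsf T})\ge U/2$. Given the regressors, it follows that $E\exp(-|W_0u+y_0|^2/2)\le e^{-U/4}$ for every $y_0$. The sum of $e_i^2$ over the rows in (a) therefore exceeds $U/4$, except with probability $e^{-U/8}$. Since $U/(q\log n)\to\infty$, this proves (A19).

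Lemma A.1 with $t=1/4$ and $y=(w_ie_i)$ gives $F\le-\frac12\sum_iw_ie_i^2+Cq\log n$ on the grid, whp. Thus $F\le-n^\gamma$ at all points of the set (6) that lie outside $\Theta_1$.

For comparison, let $(h^*,0)$ attain $\mathcal R^*$. This point does not involve $Z$, so (A15) and (A16) hold there with $\mathcal E=o(m)$. As $M$ has zero diagonal, $EG^2\le2E|Mu|^2=O(m)$. Hence

$$F(h^*,0)=-\mathcal R^*+o_p(m).\tag{A20}$$

Since $m=o(n^\gamma)$, the minimizer of $CV$ lies in $\Theta_1$ with probability tending to 1.

**Step (vii): A matching lower bound.** Suppose $q\ge cm$. Take sequences with $\varsigma\ge c$ and $2\pi e^2\varsigma\le r=o(\log n)$, and put

$$\mathcal N=\frac q2\log\frac r{2\pi e\varsigma}\ge\frac q2.$$

A ball of squared radius $\varsigma$ in $\mathbb R^q$ has volume at most $(2\pi e\varsigma/q)^{q/2}$. So the cube $[0,\sqrt{r/q}]^q$ contains at least $e^{\mathcal N}$ points $\rho$ with pairwise squared distances at least $\varsigma$. By the pigeonhole principle, there are a subset $\mathcal P$ with $\log|\mathcal P|\sim\mathcal N$ and a number $r_0\in[0,r]$ such that $|\rho|^2=r_0+O(1/n)$ on $\mathcal P$. For distinct points of $\mathcal P$,

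$$Q\sim e^{r_0},\qquad Q(\rho,\rho')\le\{1+o(1)\}e^{r_0-\varsigma/2}.$$

Let $h$ be such that $D_0=\kappa e^{r_0}/H\asymp\mathcal N$ and $B=O(D_0)$. The resulting points lie in $\Theta_1$, and $\mathcal E=o(D_0)$ on them. We claim that

$$\max_{\mathcal P}G\ge2\{\bar w_2D_0(1-e^{-\varsigma/2})\mathcal N\}^{1/2}-o_p(D_0).\tag{A21}$$

First we show that most of the matrices $M$ are nearly symmetric. Fix $\rho\in\mathcal P$. By (A1), every fixed moment of $\mathcal L$ is $n^{o(1)}$. Rosenthal's inequality and $nH\ge n^{1-a'}$ then give $\max_i|S_i-f(X_i)|=o_p(1)$, where $X_i$ ranges over a small neighborhood of $\mathcal S$. Over the same indices, $E\sum_{i,j}A_{ij}^2=O(D_0)$.

Now $M_{ij}-M_{ji}=A_{ij}(w_i/S_i-w_j/S_j)$, and $w/f$ is uniformly continuous on that neighborhood. Hence $M-M^{\mathsf T}$ has absolute row and column sums $o_p(1)$, operator norm $o_p(1)$, and squared Frobenius norm $o_p(D_0)$. These probability bounds are the same for every $\rho\in\mathcal P$. So, with probability tending to 1, at least half the points satisfy them with a common deterministic $o(1)$.

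Keep those points and condition on the regressors. Gaussian concentration gives $E\max|(M-M^{\mathsf T})u|^2=o(D_0)$. Define

$$\Gamma_{\rho\rho'}=\tfrac12(M+M^{\mathsf T})u\cdot(M'+M'^{\mathsf T})u,\qquad\Sigma_{\rho\rho'}=2\kappa\bar w_2Q(\rho,\rho')/H.$$

By (A16), the conditional mean of $\max|\Gamma_{\rho\rho'}-\Sigma_{\rho\rho'}|$ is $o_p(D_0)$. The exceptional event in (A16) is harmless because $|Mu|^2\le n\max_ju_j^2$.

We now use the Gaussian comparison method of Nourdin, Peccati, and Viens (2014) and Koike (2019). Regard $G=(G_\rho)$ as a vector. Since $\operatorname{tr}M=0$, integration by parts gives $E[G_\rho\Phi(G)]=\sum_{\rho'}E[\Gamma_{\rho\rho'}\partial_{\rho'}\Phi(G)]$ for smooth $\Phi$ with bounded derivatives. Let $G^*\sim N(0,\Sigma)$ be independent of $G$. Differentiating $E\Psi(\sqrt\tau G+\sqrt{1-\tau}G^*)$ in $\tau$ yields

$$|E\Psi(G)-E\Psi(G^*)|\le\tfrac12\Big(\sup\sum_{\rho,\rho'}|\partial_\rho\partial_{\rho'}\Psi|\Big)E\max|\Gamma_{\rho\rho'}-\Sigma_{\rho\rho'}|.$$

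Take $\Psi(y)$ to be a smooth step function of $(\beta D_0)^{-1}\log\sum_\rho e^{\beta y_\rho}$, with $\beta$ and the width of the step fixed. The supremum is $O(1/D_0)$, so the right side is $o_p(1)$. The argument of the step function is within $O(1/\beta)$ of $\max_\rho y_\rho/D_0$. As $\beta$ and the width are arbitrary, it suffices to prove (A21) for $G^*$.

For distinct points, $E(G_\rho^*-G_{\rho'}^*)^2\ge\{4-o(1)\}\bar w_2D_0(1-e^{-\varsigma/2})$. The Sudakov–Fernique comparison with independent normals gives the required lower bound on $E\max G^*$. The variance of $\max G^*$ is $O(D_0)$. This proves (A21).

**Step (viii): Completion of the proofs.** Hats denote values at the minimizer. By step (vi) and (A11), $n\widehat{ISE}/\hat{\mathcal R}\to1$ in probability. Condition (5) gives $H\le C(\mathcal R/n)^{d/4}$. Hence

$$Q\le C(\mathcal R/m)^{1+d/4},\qquad\text{and}\qquad\mathcal R-\mathcal R^*\ge cm(Q-1)\ \text{ if }\mathcal R\le Cm.\tag{A22}$$

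Recall also that $\log Q\asymp\sum_s(1-\lambda_s)^2$.

*Proof of theorem 2.1(i).* Take $t=\varepsilon$ in (A18). Since $q=o(m)$, (A22) shows that $F\le-(1-C\varepsilon)\mathcal R$ on $\Theta_1$. Comparing with (A20) and letting $\varepsilon\downarrow0$ gives $\hat{\mathcal R}/\mathcal R^*\to1$ in probability. Then $\hat Q\to1$ in probability, by (A22).

*Proof of theorem 2.1(ii).* All statements here hold with probability tending to 1. With $t=\varepsilon$ a small constant, (A18) gives $F\le-\mathcal R/2+Cm\log(2+\mathcal R/m)$. By (A20), $\hat{\mathcal R}\le Cm$, and so $\hat Q\le C$.

Apply step (vii) with $h=h^*$, a small constant $r$, and $\varsigma=r/(2\pi e^2)$. By (A15) and (A21), for some $c_3>0$,

$$\hat F\ge-e^r\mathcal R^*+c\sqrt r\,m\ge-\mathcal R^*+c_3m.$$

If $\log\hat Q\le\varepsilon^4$, then (A18) with $t=\varepsilon$ would give $\hat F\le-\mathcal R^*+C\varepsilon m$. This is impossible for small $\varepsilon$. Therefore $\hat Q\ge1+c$, and (A22) gives $\hat{\mathcal R}\ge(1+c)\mathcal R^*$.

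*Proof of theorem 2.2.* In step (vii) take $r=\ell^{-1}\log(q/m)$ and $\varsigma=\ell$, so that $\mathcal N\sim q\ell/2$. Choose $h$ with equal components so that $\bar w_1D_0\sim2\varpi q\ell$. Then $cm\le1/H\le Cq\ell$, so $h$ can be taken in the set (6), and $B=O(m)$. Equations (A15) and (A21) give

$$\hat F\ge4\varpi q\ell-2\varpi q\ell-o_p(q\ell)=\{2\varpi-o_p(1)\}q\ell.\tag{A23}$$

With $t=\varepsilon$ a small constant, (A18) and (A22) give $\hat F\le-\hat{\mathcal R}/2+Cq\log\log(e^e+\hat{\mathcal R}/m)$. So, with probability tending to 1, $\hat{\mathcal R}\le Cq\ell$ and $\log\hat Q\le Ce^\ell$. Define

$$x_1=\frac{\hat B}{2\varpi q\ell},\qquad x_2=\frac{\bar w_1\hat D}{2\varpi q\ell},\qquad x_3=\frac{\log(2+\log\hat Q)}{\ell}\le1+o_p(1).$$

Use (A18) once more, with $t=\tau/(2\varpi)$ and $\varepsilon$ arbitrarily small. Together with (A23), it shows that for each fixed $\tau\in(0,2\varpi]$,

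$$1-o_p(1)\le\frac{\hat F}{2\varpi q\ell}\le-x_1+(\tau-1)x_2+\frac{x_3}\tau+o_p(1).$$

Taking $\tau=1$ gives $x_1\to0$, $x_3\to1$, and $\hat F/(2\varpi q\ell)\to1$ in probability. This proves equation (10) and the assertion about the $\hat\lambda_s$.

For the other values of $\tau$ we obtain $(\tau-1)x_2\ge(\tau-1)/\tau-o_p(1)$. Because $\varpi>1/2$, we may let $\tau$ approach 1 from both sides. Hence $x_2\to1$ in probability, so $\hat{\mathcal R}=\{2\varpi+o_p(1)\}q\ell$. Restoring the scale $\sigma^2$ gives equation (9). $\blacksquare$
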